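# The Sharp Number of Points Needed to Solve All Combinations of G-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** If the variational inequalities of several inverse strongly monotone mappings have a common solution, that point solves every convex combination of them. We determine what remains true without a common solution. For $d+1$ such mappings on a bounded closed convex subset of a Hilbert space, a list of $O(\varepsilon^{-3d/4})$ points contains, for each combination, a point with dual gap at most $\varepsilon$. The constant depends only on $d$, the diameter, the monotonicity constants and a bound on the mappings. This order is optimal in the worst case, for two mappings already in the plane. It lies strictly between the order $\varepsilon^{-d/2}$ for convex minimization and the order $\varepsilon^{-d}$ for monotone Lipschitz mappings. If the listed points may be averaged, the optimal order is $\varepsilon^{-d/2}$. The upper bounds hold for $G$-inverse strongly monotone mappings on every graph with Property G, and the lower bounds use the complete graph.

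**Keywords:** combination of $G$-variational inequality problems; inverse strongly monotone mapping; approximate solution path; lower bound

**MSC:** 47H05; 47J20; 90C31

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $G$ be a directed graph with $V(G)=C$. For $A:C\to H$, write $VI(C,A)$ for the set of $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0\qquad\forall y\in C. \tag{1}$$
Kangtunyakarn [1] defined $G\text{-}VI(C,A)$ by requiring (1) only when $(x,y)\in E(G)$. For $\alpha>0$, the mapping $A$ is $\alpha$-inverse strongly monotone ($\alpha$-ISM) if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\forall x,y\in C.$$
It is $\alpha$-GISM if this holds for $(x,y)\in E(G)$.

Following [2], Kheawborisut and Kangtunyakarn [3] studied the combination $aA+(1-a)B$ of two GISM mappings. Their convergence theorem rests on the identity [3, Lemma 6]
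$$G\text{-}VI(C,aA+(1-a)B)=G\text{-}VI(C,A)\cap G\text{-}VI(C,B),\qquad 0<a<1, \tag{2}$$
which they use under their graph assumptions and the hypothesis that the right-hand side is nonempty. One point then serves every weight $a$. We ask how many points are needed when the nonemptiness hypothesis is removed.

We measure accuracy by the standard dual (Minty) gap [4],
$$\operatorname{gap}(A,x)=\sup_{y\in C}\langle Ay,x-y\rangle\ge0\qquad(x\in C).$$
For a continuous monotone mapping, it vanishes exactly on $VI(C,A)$, which is contained in $G\text{-}VI(C,A)$.

**Definition 1.** Let $d\ge1$ and $A_0,\dots,A_d:C\to H$. For a probability vector $a=(a_0,\dots,a_d)$, put $A^a=\sum_i a_iA_i$. Let $N(\varepsilon)$ be the least size of a set $X\subset C$ such that, for every $a$, some $x\in X$ satisfies $\operatorname{gap}(A^a,x)\le\varepsilon$. Define $N_{\rm co}(\varepsilon)$ in the same way, allowing $x\in\operatorname{conv}X$.

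**Example 1.** On $C=[0,1]$, let $A_0x=x$ and $A_1x=x-1$. There is no common solution. Since $\operatorname{gap}(A^a,x)=(x-a_1)^2/4$, we have $N(\varepsilon)=\lceil1/(4\sqrt\varepsilon)\rceil$.

In convex minimization, such lists are called approximate solution paths. For one parameter, Giesen, Jaggi and Laue [5] obtained paths of size $O(1/\varepsilon)$. Mairal and Yu [6] obtained $O(\varepsilon^{-1/2})$ for the Lasso, and Giesen, Mueller, Laue and Swiercy [7] proved that this order is sharp for concavely parameterized problems; see also [8]. For $d$ parameters, the order $\varepsilon^{-d/2}$ goes back to the polytope approximation theorems of Dudley [9] and Bronshtein and Ivanov [10].

These arguments need an objective function, which an ISM mapping need not have. A uniform grid of weights gives only $O(\varepsilon^{-d})$, and we know of no better earlier bound for ISM mappings.

In this paper, we prove that on bounded sets the worst-case order for ISM mappings is $\varepsilon^{-3d/4}$ for $N$ and $\varepsilon^{-d/2}$ for $N_{\rm co}$. These results count points, not evaluations of the mappings.

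The upper bounds replace the missing objective function by a monotone mapping on the space of weights. We then cover that space in the manner of the Macbeath-region coverings and polar volume estimates of [11,12]. In place of a convex body we use the enlargement of Burachik, Iusem and Svaiter [13], together with Minty's parametrization [14].

## 2. Preliminaries

Throughout, $c_d$ denotes a positive constant that depends only on $d$ and may change between occurrences. We use three classical facts.

**Lemma 1.**

1. *([15]) If $C$ is bounded and $A:C\to H$ is monotone and Lipschitz, then $VI(C,A)\ne\emptyset$.*
2. *([16]) A nonexpansive mapping from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.*
3. *([17]) For each convex body $Y\subset\mathbb R^d$, there are a point $z$ and a centered ellipsoid $\mathcal E$ with $z+\mathcal E\subset Y\subset z+d\mathcal E$.*

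**Property G** [18]. Every sequence in $C$ that converges weakly to $x\in C$ has a subsequence $\{x_{n_k}\}$ with $(x_{n_k},x)\in E(G)$ for all $k$.

The following elementary observation removes the graph from the estimates.

**Lemma 2.** *If Property G holds, every $\alpha$-GISM mapping on $C$ is $\alpha$-ISM. If $G$ is also symmetric and transitive, then $E(G)=C\times C$.*

**Proof.** For each $x\in C$, all $y\in C$ sufficiently near $x$ satisfy $(y,x)\in E(G)$. Otherwise a sequence converging to $x$ would violate Property G. For these $y$, the mapping $S=I-2\alpha A$ satisfies $\|Sy-Sx\|\le\|y-x\|$. In particular, $S$ is continuous.

Given $z_0,z_1\in C$, put $z_t=(1-t)z_0+tz_1$. There is a largest $t\in[0,1]$ with $\|Sz_t-Sz_0\|\le t\|z_1-z_0\|$. The local inequality at $z_t$ forces $t=1$. Thus $S$ is nonexpansive, which means that $A$ is $\alpha$-ISM.

Under the additional assumptions, $E(G)$ is an equivalence relation with relatively open classes. Since $C$ is connected, there is only one class. □

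Call a family $A_0,\dots,A_d$ *normalized* if $0\in C$, $\operatorname{diam}C\le1$, and each $A_i$ is $1$-ISM with $\|A_ix\|\le1$ on $C$.

Let $U=(0,\infty)^d$. For a normalized family and $s\in U$, put $s_0=1$ and $D_s=\sum_{i=0}^ds_iA_i$. Choose any $x_s\in VI(C,D_s)$. For $s,r\in U$, set
$$b(s,r)=\langle(D_r-D_s)x_s,x_s-x_r\rangle,\qquad \chi(s,r)=\sum_{i=1}^d\frac{(r_i-s_i)^2}{r_i+s_i}.$$
Define $M:U\to\mathbb R^d$ and the symmetric function $q$ by
$$M_i(s)=3\log s_i-4\langle A_ix_s,x_s\rangle,\qquad q(s,r)=\langle M(r)-M(s),r-s\rangle .$$

The next lemma shows that $M$ is monotone and controls the cost of changing the weights.

**Lemma 3.** *For $s,r\in U$, we have $|M_i(s)-3\log s_i|\le4$, $b(s,r)\ge0$, and*
$$q(s,r)\ge b(s,r)+b(r,s)+2\chi(s,r).$$

**Proof.** The first assertion follows from the normalization. Put $\gamma_i=\|A_ix_s-A_ix_r\|$. The variational inequalities for $x_r$ and $x_s$ give
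$$b(s,r)=\langle D_rx_s-D_rx_r,x_s-x_r\rangle+\langle D_rx_r,x_s-x_r\rangle+\langle D_sx_s,x_r-x_s\rangle\ge\sum_{i=1}^dr_i\gamma_i^2. \tag{3}$$
Let $F_i(s)=\langle A_ix_s,x_s\rangle$. Then
$$F_i(s)-F_i(r)=\langle A_ix_s,x_s-x_r\rangle+\langle A_ix_s-A_ix_r,x_r\rangle,$$
and hence
$$\langle r-s,F(s)-F(r)\rangle\ge b(s,r)-\sum_{i=1}^d|r_i-s_i|\gamma_i. \tag{4}$$
By (3) and its counterpart for $b(r,s)$,
$$2\sum_{i=1}^d|r_i-s_i|\gamma_i\le\frac12\sum_{i=1}^d(r_i+s_i)\gamma_i^2+2\chi(s,r)\le\frac{b(s,r)+b(r,s)}2+2\chi(s,r).$$
Adding (4) to its counterpart with $s$ and $r$ exchanged, we obtain
$$4\langle r-s,F(s)-F(r)\rangle\ge b(s,r)+b(r,s)-4\chi(s,r).$$
Finally, $\sum_i(r_i-s_i)(\log r_i-\log s_i)\ge2\chi(s,r)$, because the logarithmic mean is at most the arithmetic mean. □

Fix $0<\rho\le1/2$. The $\rho$-enlargement [13] of $M$ is
$$M^\rho(s)=\{g\in\mathbb R^d:\langle M(r)-g,r-s\rangle\ge-\rho\ \ \forall r\in U\}.$$
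For $u\in\mathbb R^d$, take the following infimum over finite representations:
$$p_s(u)=\inf\Big\{\sum_j\lambda_j\big(\rho+q(s,r_j)\big):\ \lambda_j\ge0,\ r_j\in U,\ \sum_j\lambda_j(r_j-s)=u\Big\}.$$
The function $p_s$ is finite, nonnegative and sublinear. A vector $v$ satisfies $\langle v,\cdot\rangle\le p_s$ exactly when $M(s)+v\in M^\rho(s)$. Therefore $p_s$ is the support function of the compact convex set $M^\rho(s)-M(s)$. Put
$$|u|_s=\frac{p_s(u)+p_s(-u)}\rho=\frac1\rho\max_{g,g'\in M^\rho(s)}\langle g-g',u\rangle. \tag{5}$$

The following lemma shows that these are norms which vary slowly with $s$.

**Lemma 4.** *Let $s\in U$.*

*(a) We have $|u_i|\le s_i|u|_s$ for all $u$ and $i$. In particular, $|\cdot|_s$ is a norm, $M^\rho(s)$ has nonempty interior, and $s+u\in U$ whenever $|u|_s<1$.*

*(b) If $|u|_s<1/2$, then $q(s,s+u)+q(s,s-u)\le2\rho$.*

*(c) If $|t-s|_s<1/4$, then $M^\rho(s)$ contains a translate of $\frac13M^\rho(t)$, so $|\cdot|_t\le3|\cdot|_s$. If $|t-s|_s<1/12$, the same conclusions also hold with $s$ and $t$ exchanged.*

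**Proof.** (a) If $u=\sum_j\lambda_j(r_j-s)$, then $-u_i\le s_i\sum_j\lambda_j$. Thus $p_s(u)\ge-\rho u_i/s_i$. Apply this to both $u$ and $-u$, and use $p_s\ge0$.

(b) Choose representations $u=\sum_j\lambda_j(r_j-s)$ and $-u=\sum_l\lambda'_l(r'_l-s)$ of total cost less than $\rho/2$. Put
$$\Lambda=\sum_j\lambda_j,\qquad k=\sum_j\lambda_jq(s,r_j),\qquad v=\sum_j\lambda_j(M(r_j)-M(s)),$$
and define $\Lambda',k',v'$ likewise. Then $\Lambda+\Lambda'<1/2$ and $k+k'<\rho/2$. Write $q_\pm=q(s,s\pm u)$. Expanding about $(s,M(s))$ gives
$$\begin{aligned}
0&\le\sum_j\lambda_jq(r_j,s+u)=k-(1-\Lambda)q_+-\langle v,u\rangle,\\
0&\le\sum_l\lambda'_lq(r'_l,s-u)=k'-(1-\Lambda')q_-+\langle v',u\rangle,\\
0&\le\sum_{j,l}\lambda_j\lambda'_lq(r_j,r'_l)=\Lambda'k+\Lambda k'+\langle v-v',u\rangle .
\end{aligned}$$
The inner products cancel in the sum, so $q_++q_-\le3(k+k')\le2\rho$.

(c) Let $u=t-s$, $g\in M^\rho(t)$ and $g_0=M(s-u)$. Test the definition of $M^\rho(t)$ at $s+2u$. Monotonicity and part (b), applied to $2u$, give
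$$\langle g-g_0,u\rangle\le\rho+\langle M(s+2u)-M(s-2u),u\rangle\le2\rho .$$
Consequently, for every $r\in U$,
$$\langle2M(r)-g-g_0,r-s\rangle=\langle M(r)-g,r-t\rangle+\langle M(r)-g_0,r-s+u\rangle-\langle g-g_0,u\rangle\ge-3\rho .$$
Adding $q(s,r)\ge0$ and dividing by $3$ shows that $(g+g_0+M(s))/3\in M^\rho(s)$. The norm inequality follows from (5). If $|t-s|_s<1/12$, then $|s-t|_t<1/4$, so we may exchange $s$ and $t$. □

We can now count the balls needed to cover the weights.

**Lemma 5.** *Let $W=[\rho^2/2,2]^d$ and $0<\theta\le1/2$. There is a set $S\subset W$ with*
$$\#S\le c_d\,\theta^{-d}\rho^{-d/2}$$
*such that every $t\in W$ satisfies $|t-s|_s<\theta$ for some $s\in S$.*

**Proof.** Let $W'=[\rho^2/4,4]^d$ and $Z=\{(t,g):t\in W',\ g\in M^\rho(t)\}$. The set $Z$ is closed. We first prove that
$$\operatorname{vol}_{2d}Z\le c_d\rho^{d/2}. \tag{6}$$
For $(t,g),(t',g')\in Z$, testing both defining inequalities at $(t+t')/2$ and adding gives
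$$\langle g-g',t-t'\rangle\ge-4\rho. \tag{7}$$

Cover $W'$ by the boxes $\prod_i[\delta_i,2\delta_i]$, where each $\delta_i$ is a power of two in $[\rho^2/8,2]$. Let $(t,g)\in Z$ with $t$ in a fixed box. Testing at $t+t_ie_i$ and $t-t_ie_i/2$, and using Lemma 3, yields
$$3\log(\delta_i/2)-4-2\rho/\delta_i\le g_i\le3\log(4\delta_i)+4+\rho/\delta_i .$$
This interval has length at most $15+3\rho/\delta_i$. Make the volume-preserving substitution
$$\xi_i=t_i/\sqrt{\delta_i},\qquad\zeta_i=t_i/\sqrt{\delta_i}+\sqrt{\delta_i}\,g_i .$$
Each $\zeta_i$ lies in an interval of length $16\sqrt{\delta_i}+3\rho/\sqrt{\delta_i}$. For two points with the same $\zeta$, inequality (7) says that $\|\xi-\xi'\|^2\le4\rho$. Fubini's theorem and summation over the boxes give
$$\operatorname{vol}_{2d}Z\le(2\sqrt\rho)^d\Big(\sum_\delta\big(16\sqrt\delta+3\rho/\sqrt\delta\big)\Big)^d .$$
Both geometric sums are bounded by absolute constants, since $\rho^2/8\le\delta\le2$. This proves (6).

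For $s\in W$, let $B(s)=\{t:|t-s|_s<\theta/10\}$. By Lemma 4(a), $B(s)\subset W'$. Take the ellipsoid $\mathcal E$ of Lemma 1 for $M^\rho(s)$. By (5), $B(s)-s$ contains the interior of $\frac{\theta\rho}{20d}\mathcal E^\circ$, where $\mathcal E^\circ$ is the polar ellipsoid. The product $\operatorname{vol}\mathcal E\cdot\operatorname{vol}\mathcal E^\circ$ depends only on $d$. Hence Lemma 4(c) gives
$$\int_{B(s)}\operatorname{vol}M^\rho(t)\,dt\ge3^{-d}\operatorname{vol}B(s)\operatorname{vol}M^\rho(s)\ge c_d(\theta\rho)^d .$$
By (6), any set $S\subset W$ whose balls $B(s)$ are pairwise disjoint has at most $c_d\theta^{-d}\rho^{-d/2}$ elements.

Choose such an $S$ of maximum size. For $t\in W$, there are $s\in S$ and $r\in B(s)\cap B(t)$. Applying Lemma 4(c) twice,
$$|t-s|_s\le|r-s|_s+9|r-t|_t<\theta. \qquad\square$$

## 3. Main Result

We first prove the upper bounds. No common solution is assumed.

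**Theorem 1.** *Let $C\subset H$ be nonempty, closed and convex, with $\operatorname{diam}C\le R$ for some $R>0$. Let $G$ have vertex set $C$ and Property G. For $i=0,\dots,d$, let $A_i:C\to H$ be $\alpha_i$-GISM with $\|A_ix\|\le K$ on $C$. Put $\eta=\min_i\alpha_i$ and $L=\max\{KR,R^2/\eta\}$. Then, for $0<\varepsilon\le L$,*
$$N(\varepsilon)\le c_d(L/\varepsilon)^{3d/4},\qquad N_{\rm co}(\varepsilon)\le c_d(L/\varepsilon)^{d/2}.$$
*Both lists can be drawn from any prescribed selection of solutions $x(a)\in VI(C,A^a)$.*

**Proof.** The argument has four steps.

**Step 1. Reduction to weights in $[\rho^2,1]^d$.** By Lemma 2, each $A_i$ is $\eta$-ISM. Fix $z\in C$ and pass to
$$\widetilde C=(C-z)/R,\qquad\widetilde A_ix=(R/L)A_i(z+Rx). \tag{8}$$
This family is normalized, and all gaps are divided by $L$. We may therefore assume that the family is normalized and $\varepsilon\le1$. Let $x_s$ be the selected solution for the weight proportional to $(1,s)$.

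By relabeling the mappings and joining $d+1$ lists, it suffices to treat weights whose largest entry is $a_0$. For such a weight, put $t_i=\max\{a_i/a_0,\rho^2\}$ for $1\le i\le d$. Then $t\in[\rho^2,1]^d$ and
$$\operatorname{gap}(A^a,x)\le\operatorname{gap}(D_t,x)+d\rho^2\qquad(x\in C). \tag{9}$$
For $s\in U$ and $y\in C$, write $\tau_i=\tau_i(s,y)=\|A_iy-A_ix_s\|$. Since $x_s\in VI(C,D_s)$,
$$\langle D_sy,x_s-y\rangle\le-\sum_{i=0}^ds_i\tau_i^2. \tag{10}$$

**Step 2. The bound for $N$.** Take $\rho=\sqrt{\varepsilon/(5d+3)}$, and let $S$ be given by Lemma 5 with $\theta=\rho$. Then $\#S\le c_d\varepsilon^{-3d/4}$.

Given $t\in[\rho^2,1]^d$, choose $s\in S$ with $|t-s|_s<\rho$. Then $p_s(t-s)<\rho^2$, so there is a representation
$$t=(1-\Lambda)s+\sum_j\lambda_jr_j,\qquad\Lambda=\sum_j\lambda_j<\rho,\qquad\sum_j\lambda_jq(s,r_j)<\rho^2 .$$
In particular, $D_t=(1-\Lambda)D_s+\sum_j\lambda_jD_{r_j}$. By Lemma 4(a),
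$$\sum_j\lambda_j(r_j)_i=t_i-s_i+\Lambda s_i\le2\rho s_i\qquad(0\le i\le d). \tag{11}$$
Let $r\in U$ and $y\in C$, and keep $\tau_i=\tau_i(s,y)$. We have $\langle D_ry,x_r-y\rangle\le0$ and $\langle D_sx_s,x_s-x_r\rangle\le0$. Hence, by Lemma 3,
$$\langle D_ry,x_s-y\rangle\le\langle D_ry,x_s-x_r\rangle\le b(s,r)+\sum_{i=0}^dr_i\tau_i\le q(s,r)+\sum_{i=0}^dr_i\tau_i. \tag{12}$$
Combining (10)–(12) with $1-\Lambda\ge1/2$, we find
$$\langle D_ty,x_s-y\rangle\le\rho^2+\sum_{i=0}^ds_i\Big(2\rho\tau_i-\frac{\tau_i^2}2\Big)\le\rho^2+2\rho^2\sum_{i=0}^ds_i\le(4d+3)\rho^2 .$$
By (9), $\operatorname{gap}(A^a,x_s)\le\varepsilon$.

**Step 3. Surrounding a weight by nearby points of $S$.** Now take $\rho=\varepsilon/(d+2)$ and $\theta=1/216$ in Lemma 5, so that $\#S\le c_d\varepsilon^{-d/2}$. For $t\in[\rho^2,1]^d$, put
$$S_t=\{s\in S:|s-t|_t<1/12\}.$$
We claim that $t\in\operatorname{conv}S_t$.

Otherwise there is a linear functional $\psi$, of norm one with respect to $|\cdot|_t$, such that $\psi(s-t)\le0$ for all $s\in S_t$. Choose $u$ with $|u|_t=\psi(u)=1/24$, and let $t'=t+u$. By Lemma 4(a), $t'\in W$, so some $s\in S$ satisfies $|t'-s|_s<\theta$. Two applications of Lemma 4(c) give $|t'-s|_t<9\theta=1/24$. Then $s\in S_t$ and $\psi(s-t)>0$, a contradiction.

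**Step 4. The bound for $N_{\rm co}$.** Write $t=\sum_{s\in S_t}\mu_ss$ as a convex combination, and put $x=\sum_s\mu_sx_s$. Since $\sum_s\mu_s(D_t-D_s)=0$, every $y\in C$ satisfies
$$\langle D_ty,x-y\rangle=\sum_s\mu_s\Big[\langle D_sy,x_s-y\rangle+\langle(D_t-D_s)y,x_s-x_t\rangle\Big].$$
By (10), each bracket is at most
$$b(s,t)+\sum_{i=1}^d\big(|t_i-s_i|\tau_i-s_i\tau_i^2\big)\le b(s,t)+\sum_{i=1}^d\frac{(t_i-s_i)^2}{4s_i}.$$
Lemma 4(a) gives $t_i\le3s_i$, so the last sum is at most $\chi(s,t)$. By Lemmas 3 and 4(b), the bracket is at most $q(s,t)\le2\rho$. Finally, (9) gives $\operatorname{gap}(A^a,x)\le2\rho+d\rho^2\le\varepsilon$. □

The next theorem shows that neither bound can be improved. It applies to arbitrary lists of points of $C$. The graph is complete, so it satisfies all the graph assumptions of [3].

**Theorem 2.** *Let $d\ge1$. Let $\mathcal F$ be the class of families $A_0,\dots,A_d$ of $\frac12$-ISM mappings on $C=[-1,2]^{2d}$ such that $\|A_ix\|\le\operatorname{diam}C$, all differences $A_i-A_j$ are constant, and every combination $A^a$ has a zero in $C$.*

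*(i) For each $0<\varepsilon\le(5d)^{-4}$, some family in $\mathcal F$ satisfies*
$$N(\varepsilon)\ge(136d)^{-d}\varepsilon^{-3d/4}.$$

*(ii) A single family in $\mathcal F$ satisfies, for all sufficiently small $\varepsilon$,*
$$N(\varepsilon)\ge c_d\,\varepsilon^{-3d/4}\big(\log(1/\varepsilon)\big)^{-2d}.$$

*(iii) Some normalized family on a ball in $\mathbb R^{d+1}$ satisfies $N_{\rm co}(\varepsilon)\ge c_d\varepsilon^{-d/2}$ for all $0<\varepsilon\le1$.*

**Proof.** We construct a planar mapping and then take products.

**Step 1. The planar mapping.** Let $\mathcal J$ be a nonempty collection of intervals $J=[l_J,l_J+\kappa_J]\subset[0,1/d]$ of positive length, with
$$\operatorname{dist}(J,J')\ge\max\{\kappa_J,\kappa_{J'}\}\qquad(J\ne J'). \tag{13}$$
For $s\in J$ and $|w|\le1/8$, put $\kappa=\kappa_J$ and $\sigma=(s-l_J)/\kappa\in[0,1]$. Define
$$y(s,w)=(s-\kappa w,\ \sigma+\kappa^2w),\qquad Ty(s,w)=(-\kappa w,\ \sigma).$$
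Let $\Delta$ denote the difference between two choices of $(J,s,w)$. Direct expansion gives
$$\|\Delta y\|^2-\|\Delta(Ty)\|^2=(\Delta s)^2+(\Delta(\kappa^2w))^2+2\big[\Delta(\kappa^2w)\Delta\sigma-\Delta s\,\Delta(\kappa w)\big].$$
If the two intervals coincide, the bracket is zero. If they differ, both lengths are at most $|\Delta s|$ by (13). Then $|\Delta(\kappa w)|\le|\Delta s|/4$ and $|\Delta(\kappa^2w)|\le(\Delta s)^2/4$, so the bracket is at least $-(\Delta s)^2/2$. In both cases the expression is nonnegative. Thus $T$ is well defined and nonexpansive.

Extend $T$ to $\mathbb R^2$ by Lemma 1, and compose the extension with the projection onto $[-1/8,1/8]\times[0,1]$. This preserves the prescribed values. Let $Q=[-1,2]^2$, which contains every $y(s,w)$. For $t\in[0,1]$, the mapping $T+(t,0)$ sends $Q$ into itself. For $z\in Q$, set
$$P_tz=z-Tz-(t,0),\qquad\varphi_t(z)=\sup_{y\in Q}\langle P_ty,z-y\rangle\ge0 .$$
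By construction, $P_ty(s,w)=(s-t,\kappa^2w)$.

**Step 2. One point serves few weights.** Let $t<t'$ lie in the same interval of $\mathcal J$, of length $\kappa\le1/5$. Put $s=(t+t')/2$, $y=y(s,1/8)$ and $y'=y(s,-1/8)$. Then $P_{t'}y'=-P_ty$. Hence, for every $z\in Q$,
$$\varphi_t(z)+\varphi_{t'}(z)\ge\langle P_ty,y'-y\rangle=\frac{\kappa(t'-t)}8-\frac{\kappa^4}{32}.$$
If both gaps are at most $\kappa^4$, it follows that $t'-t\le17\kappa^3<\kappa$.

The set $\{t:\varphi_t(z)\le\kappa^4\}$ is an interval, because $\varphi_t(z)$ is convex in $t$. It contains no member of $\mathcal J$ of length $\kappa$, so it meets at most two such members. Let $\Omega_\kappa$ be the union of the members of length $\kappa$. We conclude that
$$\operatorname{vol}\{t\in\Omega_\kappa:\varphi_t(z)\le\kappa^4\}\le34\kappa^3. \tag{14}$$

**Step 3. Proof of (i) and (ii).** On $C=Q^d$, let
$$A_0(z^1,\dots,z^d)=(P_0z^1,\dots,P_0z^d).$$
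Obtain $A_i$ from $A_0$ by subtracting $(1,0)$ in the $i$th block. Then
$$A^az=(P_{a_1}z^1,\dots,P_{a_d}z^d),\qquad\operatorname{gap}(A^a,z)=\sum_{i=1}^d\varphi_{a_i}(z^i).$$
Each $I-A^a$ is a nonexpansive self-mapping of $C$. Thus $A^a$ is $\frac12$-ISM, is bounded by $\operatorname{diam}C$, and has a zero by Brouwer's theorem. The family belongs to $\mathcal F$.

Every $(a_1,\dots,a_d)\in\Omega_\kappa^d$ extends to a probability vector. Since each $\varphi_{a_i}$ is nonnegative, (14) yields
$$N(\varepsilon)\ge\Big(\frac{\operatorname{vol}\Omega_\kappa}{34\kappa^3}\Big)^d\qquad(\varepsilon\le\kappa^4,\ \kappa\le1/5). \tag{15}$$

For (i), take $\kappa=\varepsilon^{1/4}$ and the intervals $[2j\kappa,(2j+1)\kappa]$ with $0\le j<\lfloor1/(2d\kappa)\rfloor$. Their total length is at least $1/(4d)$, so (15) gives the claim.

For (ii), consider the blocks $[1/(d(k+1)),1/(dk)]$. In the $k$th block, place as many intervals of length $2^{-k}$ as possible, at distance at least $2^{-k}$ from one another and from the ends of the block. Condition (13) holds for the whole collection. For large $k$, we have $\operatorname{vol}\Omega_{2^{-k}}\ge1/(4dk(k+1))$. Apply (15) with $\kappa=2^{-k}$, where $2^{-4(k+1)}<\varepsilon\le2^{-4k}$.

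**Step 4. Proof of (iii).** We use the classical example of the ball. Let $C\subset\mathbb R^{d+1}$ be the centered ball of radius $1/2$, and let $A_i\equiv-e_i$. Then $\operatorname{gap}(A^a,x)=\|a\|/2-\langle a,x\rangle$. This is affine in $x$, so $N_{\rm co}=N$. If the gap is at most $\varepsilon$, then
$$\Big\|x-\frac a{2\|a\|}\Big\|^2\le\frac12-\frac{\langle a,x\rangle}{\|a\|}\le\sqrt{d+1}\,\varepsilon .$$
Thus one point serves a set of directions $a/\|a\|$ of spherical measure at most $c_d\varepsilon^{d/2}$. These directions fill an orthant of the sphere, which proves (iii). □

Theorems 1 and 2, together with the rescaling (8), determine the worst case.

**Corollary 1.** *Fix $d\ge1$. As $\varepsilon\to0$, the suprema over all normalized families in all real Hilbert spaces satisfy*
$$\sup N(\varepsilon)=\Theta(\varepsilon^{-3d/4}),\qquad\sup N_{\rm co}(\varepsilon)=\Theta(\varepsilon^{-d/2}).$$

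**Remark 1.** These results relate to earlier work as follows.

1. For $d=1$, removing the common-solution hypothesis from (2) raises the worst-case number of points from one to $\Theta(\varepsilon^{-3/4})$. This remains so if the assumption $(aA+(1-a)B)^{-1}(0)\ne\emptyset$ of [3] is kept for every $a$, and even if $A-B$ is constant.
2. The square-root bound of [7] does not extend to ISM variational inequalities. It does extend if listed solutions may be averaged.
3. The exponents refer to the dual gap. For the residual $\|A^ax\|$, Example 1 already needs order $1/\varepsilon$ points.

## 4. Application

The $G$-minimization problem is treated in [3] through $I-J_\lambda$, where $J_\lambda$ is a proximal mapping. This is the gradient of a convex function. The classical argument of [9,10], recalled here for comparison, shows that such mappings need fewer points than general ISM mappings.

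**Proposition 1.** *Let $A_0,\dots,A_d$ be normalized. Suppose there are functions $f_i:C\to\mathbb R$ with $f_i(x)\ge f_i(y)+\langle A_iy,x-y\rangle$ for all $x,y\in C$. Then $N(\varepsilon)\le c_d\varepsilon^{-d/2}$ for $0<\varepsilon\le1$.*

**Proof.** We may assume $f_i(0)=0$, so that $|f_i|\le1$. Each $x(a)\in VI(C,A^a)$ minimizes $f^a=\sum_ia_if_i$, and $\operatorname{gap}(A^a,x)\le f^a(x)-f^a(x(a))$.

Put $\bar a=(a_1,\dots,a_d)$ and $h(a)=\big(f_0(x(a))-f_i(x(a))\big)_{i=1}^d$. For two weights $a,a'$, add the nonnegative quantities $f^a(x(a'))-f^a(x(a))$ and $f^{a'}(x(a))-f^{a'}(x(a'))$. This gives
$$\operatorname{gap}(A^a,x(a'))\le\langle\bar a-\bar a',h(a)-h(a')\rangle\le\tfrac14\|\bar a+h(a)-\bar a'-h(a')\|^2 .$$
Now take a $\sqrt\varepsilon$-net of size at most $c_d\varepsilon^{-d/2}$ in the set $\{\bar a+h(a)\}\subset[-2,3]^d$. □

Every ISM mapping on an interval is the derivative of a convex function. Hence, for $d=1$, the plane in Theorem 2(i) has the least possible dimension.

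The last example shows that inverse strong monotonicity cannot be weakened to monotonicity and Lipschitz continuity in the bound for $N$.

**Example 2.** Let $V$ be the rotation of $\mathbb R^2$ through $\pi/2$. On $C=[-1,2]^{2d}$, define a family by $A^az=\big(V(z^i-(a_i,0))\big)_{i=1}^d$. These mappings are monotone and $1$-Lipschitz, and $N(\varepsilon)\ge(2d\varepsilon)^{-d}$.

**Solution:** For $t\in[0,1]$, the square $Q$ contains the unit disc centered at $(t,0)$. Since $V$ is skew-symmetric and orthogonal,
$$\sup_{y\in Q}\langle V(y-(t,0)),z-y\rangle=\sup_{y\in Q}\langle V(y-(t,0)),z-(t,0)\rangle\ge\|z-(t,0)\|.$$
Thus one point serves a subset of $[0,1/d]^d$ of volume at most $(2\varepsilon)^d$. The resulting lower bound matches the order of a uniform grid.

## 5. Conclusions

Without a common solution, the combination identity of [3] has a sharp quantitative replacement on bounded sets. In the worst case, solving all combinations of $d+1$ inverse strongly monotone variational inequalities to dual gap $\varepsilon$ takes $\Theta(\varepsilon^{-3d/4})$ points. This order separates these problems from both convex minimization and monotone Lipschitz problems. Averaging the listed points reduces it to $\Theta(\varepsilon^{-d/2})$. We have not determined the optimal dependence of the constants on $d$, or the number of evaluations needed to compute the lists.

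## References

1. Kangtunyakarn, A. The variational inequality problem in Hilbert spaces endowed with graphs. *J. Fixed Point Theory Appl.* **2020**, *22*, 4.
2. Kangtunyakarn, A. A new iterative scheme for fixed point problems of infinite family of $\kappa_i$-pseudo contractive mappings, equilibrium problem, variational inequality problems. *J. Glob. Optim.* **2013**, *56*, 1543–1562.
3. Kheawborisut, A.; Kangtunyakarn, A. An approximation algorithm for the combination of G-variational inequalities and fixed point problems. *Mathematics* **2025**, *13*, 122.
4. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, *15*, 229–251.
5. Giesen, J.; Jaggi, M.; Laue, S. Approximating parameterized convex optimization problems. In *Proceedings of ESA*, 2010.
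6. Mairal, J.; Yu, B. Complexity analysis of the Lasso regularization path. In *Proceedings of ICML*, 2012.
7. Giesen, J.; Mueller, J.; Laue, S.; Swiercy, S. Approximating concavely parameterized optimization problems. *Adv. Neural Inf. Process. Syst.* **2012**, *25*.
8. Ndiaye, E.; Le, T.; Fercoq, O.; Salmon, J.; Takeuchi, I. Safe grid search with optimal complexity. In *Proceedings of ICML*, 2019; arXiv:1810.05471.
9. Dudley, R.M. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **1974**, *10*, 227–236.
10. Bronshtein, E.M.; Ivanov, L.D. The approximation of convex sets by polyhedra. *Sib. Math. J.* **1975**, *16*, 852–853.
11. Arya, S.; da Fonseca, G.D.; Mount, D.M. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.* **2017**, *58*, 849–870.
12. Arya, R.; Arya, S.; da Fonseca, G.D.; Mount, D.M. Optimal bound on the combinatorial complexity of approximating polytopes. arXiv:1910.14459.
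13. Burachik, R.S.; Iusem, A.N.; Svaiter, B.F. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.* **1997**, *5*, 159–180.
14. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
15. Browder, F.E. Nonlinear monotone operators and convex sets in Banach spaces. *Bull. Am. Math. Soc.* **1965**, *71*, 780–785.
16. Kirszbraun, M.D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **1934**, *22*, 77–108.
17. John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*; Interscience: New York, NY, USA, 1948; pp. 187–204.
18. Tiammee, J.; Kaewkhao, A.; Suantai, S. On Browder's convergence theorem and Halpern iteration process for G-nonexpansive mappings in Hilbert spaces endowed with graphs. *Fixed Point Theory Appl.* **2015**, *2015*, 187.
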